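\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Undoing the Distortion: A Short Analysis of the GSEMO on Monotone Approximately Submodular Minus Modular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-objective evolutionary algorithm GSEMO matches the guarantees of greedy algorithms on several classes of subset selection problems. Qian (2021) established this for maximizing $g-c$ over subsets of size at most $k$, where $g$ is non-negative and monotone with submodularity ratio $\gamma$, and $c$ is non-negative and modular. When run on a distorted objective, the GSEMO reaches the value $(1-e^{-\gamma})g(X^*)-c(X^*)$, with $X^*$ optimal, in $O(n^2(\log n+k))$ expected time. That proof is more involved than the proofs for problems without costs, because the guaranteed progress of a mutation depends on the size of the parent. We give a shorter proof of the same theorem. A shift and a rescaling turn the distorted objective into a potential that satisfies the ordinary greedy recurrence at every size, and whose non-negative lower bounds are inherited under domination. As a result, $k$ successful mutations suffice, and no case analysis is needed. We also show that the theorem's assumption of dummy items cannot be dropped.
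\end{abstract}

\section{Introduction}

Evolutionary algorithms (EAs) use little knowledge of the problem they solve, so it is of interest to know on which classes of problems they come with guarantees. Submodular optimization is a central example. \citet{friedrich2015} showed that the GSEMO, a basic multi-objective EA, finds a $(1-1/e)$-approximation for maximizing a monotone submodular function over the subsets of size at most $k$ of an $n$-element set, in $O(n^2(\log n+k))$ expected time. This is the ratio of the greedy algorithm~\citep{nemhauser1978}. \citet{qian2019} extended the result to approximately submodular functions; see also \citet{qian2015}. These proofs share a short pattern. One defines $k$ levels of quality, and shows that the population never loses a level and can always gain one by a single bit flip.

Subtracting a modular cost $c$ from a monotone function $g$ gives an objective that may be non-monotone and negative. For submodular $g$, \citet{sviridenko2017} obtained a guarantee of the form $(1-1/e)g(X^*)-c(X^*)$, up to a small error, where $X^*$ is optimal. \citet{feldman2021} simplified their algorithm by giving $g$ a weight that grows over time. With this idea, \citet{harshaw2019} designed the distorted greedy algorithm, which achieves $(1-e^{-\gamma})g(X^*)-c(X^*)$ when $g$ has submodularity ratio $\gamma$. \citet{qian2021} let the weight grow with the size of the solution instead, and proved that the GSEMO then achieves the same guarantee in $O(n^2(\log n+k))$ expected time. We know of no other proof of that theorem. The faster guarantees of \citet{crawford2021} and \citet{neumann2023}, for example, concern monotone objectives.

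Qian's proof departs from the short pattern. The solution that witnesses a level can be replaced by a smaller solution dominating it. The smaller solution gives less weight to $g$, so adding one item to it may not reach the next level. The proof therefore splits into cases by the size of the witness, follows a second measure of progress inside each level, bounds the number of steps per level by a ratio of increments, and sums these bounds.

In this paper, we remove all four of these steps. We keep the algorithm and its objectives, and measure progress by a potential in which the weight has been divided out. Three short inequalities (Lemma~\ref{lem-potential}) show that this potential can play the role that $g$ plays when there are no costs, and the short pattern then applies directly. One of them is a rescaled form of the known one-step bound of \citet{harshaw2019} and \citet{qian2021}, which we prove again. The potential and the other two inequalities are the new ingredients. Table~\ref{tab-compare} compares the two proofs. Our proof relies on no earlier result about submodular functions or EAs.

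\begin{table}[t]\centering
\caption{The two analyses of the GSEMO, after the empty set has been found.}\label{tab-compare}\vspace{0.5em}
\begin{tabular}{l|c|c}
\hline\hline
 & \citet{qian2021} & This work\\
\hline
Measures of progress & level, and value within a level & level\\
Cases on the size of the witness & two & none\\
Successful mutations to leave level $j$ & $\leq\lceil(1-\gamma/k)^{-j}\rceil$ & $1$\\
Bound on the expected time & $en(n+1)(ek+1)$ & $en(n+1)k$\\
\hline\hline
\end{tabular}
\end{table}

Sections~\ref{sec-problem} and~\ref{sec-algorithm} describe the problem and the algorithm. Section~\ref{sec-theory} contains the proof, followed by an example showing that its assumption of dummy items is needed. Section~\ref{sec-conclusion} concludes.

\section{The Problem Class}\label{sec-problem}

Let $V=\{v_1,\ldots,v_n\}$ be a ground set. A function $g:2^V\to\mathbb{R}$ is \emph{monotone} if $g(X)\leq g(Y)$ whenever $X\subseteq Y$. A function $c:2^V\to\mathbb{R}$ is \emph{modular} if $c(X)=\sum_{v\in X}c(\{v\})$ for every $X$. We use the submodularity ratio of \citet{das2011} in the form adopted by \citet{harshaw2019} and \citet{qian2021}.

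\begin{definition}[Submodularity Ratio]
The submodularity ratio of a monotone function $g$ is the largest $\gamma\in[0,1]$ such that, for all $X\subseteq Y\subseteq V$,
\begin{equation}\label{eq-gamma}
\sum\nolimits_{v\in Y\setminus X}\big(g(X\cup\{v\})-g(X)\big)\geq\gamma\,\big(g(Y)-g(X)\big).
\end{equation}
\end{definition}

\begin{definition}[The Problem]\label{def-problem}
The input consists of a non-negative monotone function $g$ with submodularity ratio $\gamma$, a non-negative modular function $c$, and an integer $1\leq k\leq n$. The task is to maximize $g(X)-c(X)$ over all $X\subseteq V$ with $|X|\leq k$.
\end{definition}

We identify a subset with its indicator vector $\x\in\{0,1\}^n$. Thus $|\x|$ is its size, $\bm{0}$ is the empty set, and $\bm{1}$ is $V$. Throughout, $\x^*$ is a fixed optimal solution, and
\[
q=1-\gamma/k.
\]

\section{Multi-objective Evolutionary Algorithms}\label{sec-algorithm}

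In the formulation of \citet{qian2021}, the GSEMO maximizes the two objectives
\begin{equation}\label{eq-objectives}
f_1(\x)=q^{k-|\x|}g(\x)-c(\x)+\frac{|\x|}{k}\,c(\bm{1}),\qquad f_2(\x)=-|\x|.
\end{equation}
We take $q>0$, as is required for $f_1$ to be defined when $|\x|>k$. The only other case, $k=\gamma=1$, is covered by a footnote in Section~\ref{sec-theory}.

\begin{definition}[Domination]
We write $\y\succeq\x$, and say that $\y$ weakly dominates $\x$, if $f_1(\y)\geq f_1(\x)$ and $|\y|\leq|\x|$. We write $\y\succ\x$ if, in addition, one of these inequalities is strict.
\end{definition}

\begin{algorithm}[t]\caption{GSEMO}\label{alg-gsemo}
\begin{algorithmic}[1]
\STATE $P\gets\{\x\}$ for a uniformly random $\x\in\{0,1\}^n$
\WHILE{not stopped}
\STATE select a uniformly random parent $\x\in P$
\STATE obtain $\x'$ from $\x$ by flipping the bits independently, each with probability $1/n$
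\IF{no $\y\in P$ satisfies $\y\succ\x'$}
\STATE delete from $P$ every $\y$ with $\x'\succeq\y$, then insert $\x'$
\ENDIF
\ENDWHILE
\RETURN a maximizer of $g-c$ among the members of $P$ of size at most $k$
\end{algorithmic}
\end{algorithm}

The GSEMO is given in Algorithm~\ref{alg-gsemo}. Its \emph{running time} is the number of evaluations made until the population $P$ first contains a solution with the required guarantee. There is one evaluation for the initial solution and one per iteration. We use two standard properties.
\begin{itemize}
\item[(P1)] \emph{Once a solution has been generated, $P$ always contains a solution that weakly dominates it.} Indeed, a solution is rejected or deleted only in favor of one that weakly dominates it, and $\succeq$ is transitive.
\item[(P2)] \emph{Given the history of the run, a member of $P$ and a bit position, the next iteration selects that member and flips exactly that bit with probability at least $p=1/(en(n+1))$.} Indeed, no member of $P$ weakly dominates another, so their sizes are distinct and $|P|\leq n+1$. The mutation has probability $(1/n)(1-1/n)^{n-1}\geq 1/(en)$.
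\end{itemize}

\section{Theoretical Analysis}\label{sec-theory}

We now prove Theorem~1 of \citet{qian2021}, with an explicit constant. We make the same standing assumption as that paper: $V$ contains $k$ \emph{dummy items}, whose addition to a set changes neither $g$ nor $c$. An instance without them is padded with $k$ such items before the run. This preserves $\gamma$ and the optimal value, and at most doubles $n$. Let $H_n=\sum_{i=1}^n 1/i$.

\begin{theorem}\label{thm-main}
For the problem in Definition~\ref{def-problem}, the GSEMO with the objectives in Eq.~\eqref{eq-objectives} finds a solution $\x$ with $|\x|\leq k$ and
\[
g(\x)-c(\x)\geq(1-e^{-\gamma})\,g(\x^*)-c(\x^*)
\]
in expected running time at most $1+en(n+1)(H_n+k)=O(n^2(\log n+k))$.
\end{theorem}

As in the earlier analyses~\citep{friedrich2015,qian2019,qian2021}, we first wait for the empty set.

\begin{lemma}\label{lem-zero}
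The expected number of iterations until $\bm{0}\in P$ is at most $H_n/p$.
\end{lemma}
\begin{proof}
By (P1), the smallest size in $P$ never increases. While it equals $i\geq1$, flipping exactly one of the $i$ one-bits of the smallest member decreases it. By (P2), this has probability at least $ip$ per iteration. The expected waiting times sum to at most $\sum_{i=1}^n 1/(ip)$.
\end{proof}

For the rest of the run we use a potential, which appears only in the analysis. For $|\x|\leq k$, let
\begin{equation}\label{eq-potential}
u(\x)=g(\x)-r(\x),\qquad\text{where}\qquad r(\x)=\frac{c(\x)-\frac{|\x|}{k}\,c(\x^*)}{q^{k-|\x|}}.
\end{equation}
The numerator of $r$ is the amount by which $\x$ overspends an allowance of $c(\x^*)/k$ per item; it may be negative. When there are no costs, $u$ is just $g$. The next lemma says that $u$ certifies the quality of a solution, respects domination, and satisfies the greedy recurrence.

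\begin{lemma}\label{lem-potential}
Let $|\x|\leq k$.
\begin{itemize}
\item[(a)] $g(\x)-c(\x)\geq u(\x)-c(\x^*)$.
\item[(b)] If $u(\x)\geq0$ and $\y\succeq\x$, then $u(\y)\geq u(\x)$.
\item[(c)] If $|\x|<k$, then $u(\x\cup\{v\})\geq q\,u(\x)+(1-q)\,g(\x^*)$ for some $v\notin\x$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Bernoulli's inequality and $\gamma\leq1$ give $1\geq q^{k-|\x|}\geq1-\gamma(k-|\x|)/k\geq|\x|/k$. Using the upper bound for the first term of $r$ and the lower bound for the second, we get $r(\x)\geq c(\x)-c(\x^*)$.

(b) By Eqs.~\eqref{eq-objectives} and~\eqref{eq-potential},
\begin{equation}\label{eq-rescale}
u(\x)=\frac{f_1(\x)-\frac{|\x|}{k}\big(c(\bm{1})-c(\x^*)\big)}{q^{k-|\x|}}.
\end{equation}
Replace $\x$ by $\y$. The numerator is non-negative and does not decrease, since $f_1(\y)\geq f_1(\x)$, $|\y|\leq|\x|$ and $c(\bm{1})\geq c(\x^*)$. The positive denominator does not increase, since $q\leq1$.

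(c) As $|\x|<k$, some dummy item lies outside $\x$. List the items of $\x^*\setminus\x$, pad the list to length $k$ with copies of that dummy, and let $v$ be a uniformly random entry. By Eq.~\eqref{eq-gamma} and the monotonicity of $g$,
\[
\E[g(\x\cup\{v\})]\geq g(\x)+\frac{\gamma}{k}\big(g(\x\cup\x^*)-g(\x)\big)\geq q\,g(\x)+(1-q)\,g(\x^*).
\]
Since $\E[c(\{v\})]\leq c(\x^*)/k$, adding $v$ does not increase the numerator of $r$ in expectation. It divides the denominator by $q$, so
\[
\E[r(\x\cup\{v\})]\leq q\,r(\x).
\]
Subtracting, we see that the claimed inequality holds in expectation, and hence for some $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For $0\leq j\leq k$, define the level
\[
L_j=\big\{\x \;:\; |\x|\leq j\ \text{ and }\ u(\x)\geq(1-q^j)\,g(\x^*)\big\}.
\]
By Lemma~\ref{lem-potential}(b), a solution that weakly dominates a member of $L_j$ is itself in $L_j$. So, by (P1), once a member of $L_j$ has been generated, $P$ meets $L_j$ forever.

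We have $\bm{0}\in L_0$, because $u(\bm{0})=g(\bm{0})\geq0$. If $j<k$, then Lemma~\ref{lem-potential}(c) and the identity $q(1-q^j)+(1-q)=1-q^{j+1}$ show that every member of $L_j$ is one bit flip away from a member of $L_{j+1}$. By (P2), the expected number of iterations from meeting $L_j$ to meeting $L_{j+1}$ is thus at most $1/p$. Together with Lemma~\ref{lem-zero}, the expected number of evaluations until $P$ contains some $\x\in L_k$ is at most $1+(H_n+k)/p$. This solution has $|\x|\leq k$, and Lemma~\ref{lem-potential}(a) and $q^k\leq e^{-\gamma}$ give\footnote{If $k=\gamma=1$, read $0^0$ as $1$ and give $f_1$ arbitrary values for $|\x|>1$. The theorem still holds. If $\bm{0}$ is optimal, Lemma~\ref{lem-zero} suffices. Otherwise $\x^*$ is one bit flip away from $\bm{0}$, and $f_1(\x^*)>0=f_1(\bm{0})$. Every solution weakly dominating $\x^*$ is then an optimal singleton, so $1/p$ further iterations suffice in expectation.}
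\[
g(\x)-c(\x)\geq(1-q^k)\,g(\x^*)-c(\x^*)\geq(1-e^{-\gamma})\,g(\x^*)-c(\x^*).\qedhere
\]
\end{proof}

The level argument is that of \citet{friedrich2015}, applied to $u$. Lemma~\ref{lem-potential}(c) is equivalent, through Eq.~\eqref{eq-rescale}, to Lemma~2 of \citet{qian2021}, which is based on Lemmas~1 and~2 of \citet{harshaw2019}. Averaging over an optimal solution padded with dummies is a device used by \citet{buchbinder2014}.

The saving comes from the choice of levels. In terms of $f_1$, the quality condition in $L_j$ reads
\[
f_1(\x)\geq q^{k-|\x|}(1-q^j)\,g(\x^*)+\frac{|\x|}{k}\big(c(\bm{1})-c(\x^*)\big).
\]
Qian's condition has $j$ in place of $|\x|$ on the right. It therefore asks more of a solution with $|\x|<j$, which is exactly the kind of solution whose guaranteed gain in $f_1$ is smaller. Parts (a) and (b) of Lemma~\ref{lem-potential} show that the weaker condition already implies the final guarantee and survives selection.

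\subsection{GSEMO Fails Without Dummy Items}

The dummy items are used only in Lemma~\ref{lem-potential}(c), and one may wonder whether another proof could do without them. The following example, which is not needed for Theorem~\ref{thm-main}, shows that none can.

\begin{example}\label{ex-dummy}
Let $n=k\geq50$. Set $g(X)=10$ if $v_1\in X$ and $g(X)=0$ otherwise, so that $\gamma=1$. Set $c(\{v_1\})=5$ and $c(\{v_i\})=1$ for $i\geq2$.
\end{example}

\begin{theorem}
If the GSEMO with the objectives in Eq.~\eqref{eq-objectives} is run on Example~\ref{ex-dummy} without adding dummy items, then with positive probability its population never contains a solution with the guarantee of Theorem~\ref{thm-main}. In particular, the expected running time is infinite.
\end{theorem}
\begin{proof}
We have $g(\x)-c(\x)=6-|\x|$ if $v_1\in\x$, and $g(\x)-c(\x)=-|\x|$ otherwise. Thus $\x^*=\{v_1\}$, and the required value is $10(1-1/e)-5>1$. Any solution $\x$ attaining it contains $v_1$ and has size $s\in\{1,2,3,4\}$. The solution $\y_s=\{v_2,\ldots,v_{s+1}\}$ has the same size, and
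\[
f_1(\x)-f_1(\y_s)=10(1-1/n)^{n-s}-4\leq10e^{-0.92}-4<0.
\]
Hence $\y_s\succ\x$. Mutation can produce any vector, so with positive probability the first four solutions generated are $\y_1,\ldots,\y_4$. By (P1), every solution attaining the required value is from then on dominated by a member of $P$, and is rejected.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We have given a short proof that the GSEMO with a distorted objective reaches the value $(1-e^{-\gamma})g(\x^*)-c(\x^*)$ in $O(n^2(\log n+k))$ expected time. Once the distortion is divided out, the analysis is the same as for a monotone objective, with one successful mutation per level.

Lemma~\ref{lem-potential} concerns only the objectives, and the algorithm enters the proof only through (P1) and (P2). The argument therefore applies to any EA with these two properties, with its own value of $p$. It would be interesting to combine the potential with the faster selection rules of \citet{crawford2021} and \citet{neumann2023}.

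\small
\begin{thebibliography}{99}

\bibitem[Buchbinder et~al.(2014)]{buchbinder2014}
Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2014). Submodular maximization with cardinality constraints. In \emph{Proceedings of SODA}.

\bibitem[Crawford(2021)]{crawford2021}
Crawford, V.~G. (2021). Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In \emph{Proceedings of IJCAI}. arXiv:1908.01230.

\bibitem[Das and Kempe(2011)]{das2011}
Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{Proceedings of ICML}.

\bibitem[Feldman(2021)]{feldman2021}
Feldman, M. (2021). Guess free maximization of submodular and linear sums. \emph{Algorithmica}, 83. Preliminary version in \emph{Proceedings of WADS}, 2019.

\bibitem[Friedrich and Neumann(2015)]{friedrich2015}
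Friedrich, T. and Neumann, F. (2015). Maximizing submodular functions under matroid constraints by evolutionary algorithms. \emph{Evolutionary Computation}, 23(4):543--558.

\bibitem[Harshaw et~al.(2019)]{harshaw2019}
Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In \emph{Proceedings of ICML}. arXiv:1904.09354.

\bibitem[Nemhauser et~al.(1978)]{nemhauser1978}
Nemhauser, G.~L., Wolsey, L.~A., and Fisher, M.~L. (1978). An analysis of approximations for maximizing submodular set functions -- I. \emph{Mathematical Programming}, 14:265--294.

\bibitem[Neumann and Witt(2023)]{neumann2023}
Neumann, F. and Witt, C. (2023). Fast Pareto optimization using sliding window selection. arXiv:2305.07178.

\bibitem[Qian(2021)]{qian2021}
Qian, C. (2021). Multiobjective evolutionary algorithms are still good: Maximizing monotone approximately submodular minus modular functions. \emph{Evolutionary Computation}, 29(4). arXiv:1910.05492.

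\bibitem[Qian et~al.(2019)]{qian2019}
Qian, C., Yu, Y., Tang, K., Yao, X., and Zhou, Z.-H. (2019). Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. \emph{Artificial Intelligence}, 275. arXiv:1711.07214.

\bibitem[Qian et~al.(2015)]{qian2015}
Qian, C., Yu, Y., and Zhou, Z.-H. (2015). Subset selection by Pareto optimization. In \emph{Advances in Neural Information Processing Systems 28}.

\bibitem[Sviridenko et~al.(2017)]{sviridenko2017}
Sviridenko, M., Vondr\'ak, J., and Ward, J. (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4).

\end{thebibliography}

\end{document}
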